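# The hybrid WYL–CD conjugate gradient algorithm: global convergence and the exact worst-case local rate under asymptotically exact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamel, Benrabia, Ghiat and Guebbai proposed a Newton-inspired convex combination of the WYL and CD conjugate gradient methods. They stated its global convergence for a bounded level set, a Lipschitz gradient and a strong Wolfe parameter $\sigma<1/5$, and they reported quadratic behavior in experiments. We prove global convergence for every $C^1$ function with a bounded level set and every $\sigma\le1/4$, and we show that descent can fail for every larger $\sigma$. Our main result concerns the rate. Suppose that the iterates converge to a minimizer near which the objective is $C^2$, and that the Hessian there is positive definite with condition number $\kappa$. Then convergence is R-linear. If the line searches are asymptotically exact, the worst-case convergence factor in $n$ variables is exactly

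$$\frac{3\kappa+1-\sqrt{\kappa^2+14\kappa+1}}{4\kappa}\ \ (n=2),\qquad \frac{\sqrt{\kappa^2+8\kappa}-\kappa-2}{2}\ \ (n=3),\qquad \frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}\ \ (n\ge4).$$

For $\kappa>1$ each value is attained on a smooth function with exact line searches, so the algorithm is not superlinearly convergent in general.

**Keywords** Unconstrained optimization, hybrid conjugate gradient algorithm, global convergence, rate of convergence, isospectral matrices.

**MSC(2010)** 90C26, 90C30, 65K05.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable. A conjugate gradient method for (1.1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$

with $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Three choices of $\beta_k$ are relevant here:

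$$\beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k}\quad\text{(conjugate descent [8])},$$

$$\beta_k^{WYL}=\frac{g_{k+1}^T\big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big)}{\|g_k\|^2}\quad\text{(Wei, Yao and Liu [18])},$$

$$\beta_k^{P}=\frac{g_{k+1}^T(y_k-s_k)}{y_k^Td_k}\quad\text{(Perry [16])}.$$

Following an idea of Andrei [2], Hamel, Benrabia, Ghiat and Guebbai [11] mixed the first two parameters so that the new direction imitates the Newton direction. Their main theorem states that this *wylcd algorithm* satisfies $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz and the strong Wolfe parameter satisfies $\sigma<1/5$. The theorem gives no rate, and quadratic convergence is suggested in [11] on numerical grounds only. The proof also has a gap. The uniform lower bound on $\alpha_k$ in [11, (4.7)] presupposes a bound on $\|d_k\|$, which is then deduced from it. We therefore use no result of [11].

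For the WYL method itself, sufficient descent is known for $\sigma<1/4$ [12], and the endpoint $\sigma=1/4$ is treated in [13]. The standard convergence theory for such methods is that of Gilbert and Nocedal [9] and Dai et al. [5]. It assumes a Lipschitz gradient.

Less is known about rates. With periodic restarts and exact line searches, the classical methods are $n$-step quadratically convergent [3]. Without restarts, Crowder and Wolfe [4] and Powell [17] showed that convergence may be only linear. Das Gupta et al. [6] gave worst-case bounds for the Polak–Ribière–Polyak (PRP) and Fletcher–Reeves methods on smooth strongly convex functions, and these bounds do not improve on steepest descent. We know of no sharp rate for the WYL method or its hybrids. One obstacle is that the WYL formula does not restore conjugacy once it has been lost, even on a quadratic with exact line searches.

For a sequence $x_k\to x^*$, let

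$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.$$

For $\kappa\ge1$, define

$$r_2=\frac{3\kappa+1-\sqrt{\kappa^2+14\kappa+1}}{4\kappa},\qquad r_3=\frac{\sqrt{\kappa^2+8\kappa}-\kappa-2}{2},\qquad r_n=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}\quad(n\ge4).\tag{1.3}$$

We prove the following for the unmodified wylcd algorithm.

- If the level set is bounded and $\sigma\le1/4$, then $\liminf\|g_k\|=0$, with no Lipschitz assumption (Theorem 4.1). For $\sigma>1/4$ the algorithm can produce an ascent direction (Proposition 3.2).
- Suppose also that the iterates converge to a minimizer near which $f$ is $C^2$, with a positive definite Hessian of condition number $\kappa$. Then $R<1$, with an explicit bound (Theorem 4.2).
- If in addition $n\ge2$ and the line searches are asymptotically exact, then $R\le r_n(\kappa)$ (Theorem 4.3). This bound is attained for all $n\ge2$ and $\kappa>1$ (Theorem 5.1).

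The last statement is the main result. For $\kappa>1$, each $r_n$ is smaller than the steepest descent factor $(\kappa-1)/(\kappa+1)$. Moreover $r_2<1/2$ for every $\kappa$, whereas $1-r_n\sim4/\kappa$ as $\kappa\to\infty$ for $n\ge3$.

The proof uses a Lyapunov function for the loss of conjugacy, which leaves only two limiting regimes. One is a planar zigzag, and the other is a three-term recurrence with an isospectral invariant.

## 2. Hybrid conjugate gradient algorithm

The parameter of [11] is $\beta_k=(1-\gamma_k)\beta_k^{WYL}+\gamma_k\beta_k^{CD}$. The weight $\gamma_k$ is the projection onto $[0,1]$ of

$$\frac{(y_k-s_k)^Tg_{k+1}-\beta_k^{WYL}y_k^Td_k}{(\beta_k^{CD}-\beta_k^{WYL})\,y_k^Td_k}=\frac{\beta_k^P-\beta_k^{WYL}}{\beta_k^{CD}-\beta_k^{WYL}},$$

and $\gamma_k=0$ if the denominator vanishes. A Wolfe step along a descent direction has $y_k^Td_k>0$. Hence $\beta_k$ is always a median:

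$$\beta_k=\operatorname{med}\{\beta_k^{CD},\beta_k^{WYL},\beta_k^P\}.\tag{2.1}$$

### 2.1. Wylcd algorithm

**Step 0.** Fix $x_0$, $\delta\in(0,1/2)$ and $\sigma\in(0,1)$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Take any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2.2}$$

**Step 3.** Form $d_{k+1}$ from (1.2) and (2.1), increase $k$ by one and return to Step 1.

Steps satisfying (2.2) exist if $\delta<\sigma$, $d_k$ is a descent direction and $f$ is bounded below. A *run* is a sequence generated by the algorithm. In the convergence statements we consider infinite runs, so that $g_k\ne0$ for all $k$.

Let $\theta_k$ be the angle between $g_k$ and $g_{k+1}$, and put

$$a_k=-g_k^Td_k,\qquad c_k=\alpha_ka_k,\qquad t_k=\frac{a_k}{\|g_k\|^2},\qquad \tau_k=\frac{g_{k+1}^Td_k}{a_k},$$

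$$\rho_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad M_k=\frac{\|d_k\|}{\|g_k\|},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad v_k=\frac{g_k}{\|g_k\|}.$$

Thus $|\tau_k|\le\sigma$, $M_k\ge t_k$ and $y_k^Td_k=(1+\tau_k)a_k$. The line searches are *asymptotically exact* if $\tau_k\to0$. With $b_k=\beta_k/\beta_k^{CD}$, formulas (1.2) and (2.1) give

$$b_k=\operatorname{med}\left\{1,\ t_k(1-\cos\theta_k),\ \frac{1-\rho_k^{-1}\cos\theta_k-\tau_k\alpha_kt_k\rho_k^{-2}}{1+\tau_k}\right\},\qquad t_{k+1}=1-\tau_kb_k.\tag{2.3}$$

## 3. The sufficient descent condition

The following induction is of the kind introduced by Al-Baali [1] and applied to the WYL method in [12].

**Theorem 3.1.** *If $\sigma\le1/4$, then for all $k$*

$$0<t_k<2,\qquad 0\le b_k<4,\qquad t_0t_1\cdots t_k\ge\tfrac12\left(\tfrac38\right)^k.\tag{3.1}$$

*If $\sigma<1/4$, then also $g_k^Td_k\le-\frac{1-4\sigma}{1-2\sigma}\|g_k\|^2$.*

**Proof.** We have $t_0=1$. If $0<t_k<2$, then (2.3) gives

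$$0\le b_k\le\max\{1,2t_k\},\qquad |t_{k+1}-1|\le\sigma\max\{1,2t_k\}.\tag{3.2}$$

Therefore

$$\min\{t_{k+1},\,2-t_{k+1}\}\ge\min\left\{\tfrac34,\tfrac12(2-t_k)\right\}\ge\tfrac38(2-t_k)>0.$$

The larger of $t_{k+1}$ and $2-t_{k+1}$ is at least $1$, so $t_{k+1}(2-t_{k+1})\ge\frac38(2-t_k)$. Multiplying these inequalities completes the proof of (3.1).

If $\sigma<1/4$, induction in (3.2) gives $|t_k-1|\le2\sigma/(1-2\sigma)$, which implies the last claim. □

**Proposition 3.2.** *For every $\sigma>1/4$ there is a coercive polynomial on $\mathbb R^2$ on which steps satisfying (2.2) lead the algorithm to a direction with $g_k^Td_k>0$.*

**Proof.** Steps admissible for a smaller $\sigma$ remain admissible, so we may assume $\sigma\le1/3$. Let $\bar t_1=1$ and $\bar t_{k+1}=1+2\sigma\bar t_k$. This sequence increases to $1/(1-2\sigma)\le3$. Since $\sigma>1/4$, there is $N$ with $2\sigma\bar t_N>1$.

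For small $\eta>0$, prescribe $\alpha_k=\eta$, $g_0=(-\eta,0)$ and $g_1=(0,-1)$. Then $\tau_0=0$, $d_1=(1/\eta,1)$ and $t_1=1$. For $1\le k\le N$, put

$$g_{k+1}=\big(\xi_{k+1},-(-10)^{-k}\big),$$

with $\xi_{k+1}$ chosen so that $\tau_k=-\sigma$ for $k<N$ and $\tau_N=\sigma$.

Let $\eta\to0$. We claim that for $1\le k\le N$ the first coordinate of $d_k$ tends to $+\infty$, the second stays bounded, and $t_k\to\bar t_k$. Suppose that this holds up to $k$. Then $\xi_{k+1}\to0$, $\cos\theta_k\to-1$ and $\rho_k\to1/10$. The three entries of the median in (2.3) tend to

$$1,\qquad 2\bar t_k\in[2,6],\qquad 11/(1+\tau_k)>6.$$

Hence $b_k\to2\bar t_k$, $\beta_k\to1/50$ and $t_{k+1}\to1-2\tau_k\bar t_k$. This proves the claim and shows that $t_{N+1}<0$ for small $\eta$.

Fix such an $\eta$. The points $x_0,\dots,x_{N+1}$ are distinct because their first coordinates increase. By Hermite interpolation, some polynomial has the prescribed gradients at these points and decreases by $c_k/2$ from $x_k$ to $x_{k+1}$. Adding $\prod_k\|x-x_k\|^{2l}$ with $l$ large preserves these data and makes the polynomial coercive. □

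## 4. Convergence properties

Throughout this section, $\sigma\le1/4$.

### 4.1. Global convergence

**Assumption 1.** *The function $f$ is continuously differentiable and $\mathcal H=\{x:f(x)\le f(x_0)\}$ is bounded.*

**Lemma 1.** *For every $k$,*

$$M_{k+1}\le6\,(\|y_k\|+\|s_k\|)\frac{\|d_k\|}{a_k}.\tag{4.1}$$

**Proof.** By (2.1), $0\le\beta_k\le\max\{\beta_k^{WYL},\beta_k^P\}$. We have $\|g_{k+1}-\rho_kg_k\|\le2\|y_k\|$, $\|g_k\|^2\ge a_k/2$ and $y_k^Td_k\ge3a_k/4$. Thus

$$\beta_k\le4\|g_{k+1}\|\frac{\|y_k\|+\|s_k\|}{a_k},\qquad 1\le\frac{4\|y_k\|\|d_k\|}{3a_k}.$$

Insert both bounds into $M_{k+1}\le1+\beta_k\|d_k\|/\|g_{k+1}\|$. □

The next proof uses the observation of Gilbert and Nocedal [9] that slowly changing directions and a bounded level set force short steps.

**Theorem 4.1.** *Under Assumption 1, every run satisfies $\liminf_{k\to\infty}\|g_k\|=0$. If $\mathcal H$ contains only one stationary point, the whole sequence converges to it.*

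**Proof.** Suppose that $0<\varepsilon\le\|g_k\|\le G$ for all $k$, and write $D_k=\|d_k\|$. By (2.2), $\sum c_k<\infty$. The gradient is uniformly continuous on the compact set $\mathcal H$, so there is $h>0$ such that

$$\|s_k\|<h\quad\Longrightarrow\quad\|y_k\|+\|s_k\|<\frac{\varepsilon^2}{24G}<\varepsilon.$$

We distinguish three cases.

(a) If $t_k\ge1/2$ and $\|s_k\|<h$, Lemma 1 gives $D_{k+1}\le D_k/2$.

(b) If $t_k\ge1/2$ and $\|s_k\|\ge h$, then $1/D_k=c_k/(a_k\|s_k\|)\le2c_k/(\varepsilon^2h)$.

(c) If $t_k<1/2$, then $b_{k-1}>2$ by (2.3), and hence $t_{k-1}(1-\cos\theta_{k-1})>2$. It follows that $t_{k-1}>1$ and $\cos\theta_{k-1}<0$. Thus $\|y_{k-1}\|\ge\varepsilon$, and the index $k-1$ falls under (b). Also $\beta_{k-1}\ge\varepsilon^2/G^2$, so

$$D_k\ge\frac{\varepsilon^4h}{2G^2c_{k-1}}-G.$$

For large $k$ of this type, $1/D_k$ is therefore at most a constant times $c_{k-1}$.

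Consequently there is a constant $C$ such that, for all large $k$,

$$\frac1{D_k}\le\frac1{2D_{k+1}}+C(c_{k-1}+c_k).$$

The sequence $1/D_k$ is bounded, by (c) and because $D_k\ge\varepsilon/2$ when $t_k\ge1/2$. Summing the last inequality gives $\sum1/D_k<\infty$.

Since $\beta_k\ge0$, we have $\|u_{k+1}-u_k\|\le2G/D_{k+1}$. Thus $u_k$ converges to a unit vector $u$, and $u^Ts_k\ge\|s_k\|/2$ for large $k$. As $\mathcal H$ is bounded, $\sum\|s_k\|<\infty$. Cases (b) and (c) then occur only finitely often, so $D_k\to0$ by (a). This contradicts $\sum1/D_k<\infty$.

If $x^*$ is the only stationary point in $\mathcal H$, it is the unique global minimizer. A subsequence converges to it, so $f(x_k)\to f(x^*)$. Every accumulation point must then equal $x^*$. □

### 4.2. Linear convergence

**Assumption 2.** *The run converges to a point $x^*$ with $\nabla f(x^*)=0$, the function $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite.*

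We denote the eigenvalues of $A$ by $\lambda_1\le\dots\le\lambda_n$ and put $\kappa=\lambda_n/\lambda_1$ and $F_k=f(x_k)-f(x^*)$. Near $x^*$ the quantities $F_k$, $\|g_k\|^2$ and $\|x_k-x^*\|^2$ are comparable, so $R=\limsup F_k^{1/(2k)}$.

Suppose that $x_k$ and $x_{k+1}$ lie in a ball about $x^*$ on which $\mu I\preceq\nabla^2f\preceq LI$, with $\mu>0$. Then the identity $y_k^Td_k=(1+\tau_k)a_k$ and Lemma 1 give

$$\mu\alpha_k\|d_k\|^2\le(1+\tau_k)a_k\le L\alpha_k\|d_k\|^2,\qquad M_{k+1}\le\frac{8(L+1)}{\mu}.\tag{4.2}$$

**Theorem 4.2.** *Under Assumption 2,*

$$R\le\exp\left(-\frac1{1920\,(\kappa+\lambda_1^{-2})}\right).$$

**Proof.** Fix $0<\mu<\lambda_1$ and $L>\lambda_n$, and put $\Gamma=L/\mu+\mu^{-2}$. For large $k$,

$$\|y_k\|^2+\|s_k\|^2\le(L+\mu^{-1})\,y_k^Ts_k\le\tfrac54(L+\mu^{-1})c_k,\qquad \|g_k\|^2\ge2\mu F_k.$$

Lemma 1 therefore yields

$$\left(\frac{t_kM_{k+1}}{M_k}\right)^2\le45\,\Gamma\,\frac{c_k}{F_k}.$$

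Multiply these inequalities over $k_0\le k<N$, and use $M_N\ge t_N$, (3.1) and the arithmetic–geometric mean inequality. This gives

$$\liminf_{N\to\infty}\frac1N\sum_{k_0\le k<N}\frac{c_k}{F_k}\ge\frac{(3/8)^2}{45\,\Gamma}=\frac1{320\,\Gamma}.$$

By Taylor's formula, $F_k-F_{k+1}=c_k-(\frac12+o(1))\,y_k^Ts_k\ge c_k/3$ for large $k$. Thus $F_{k+1}\le F_k\exp(-c_k/(3F_k))$, and $R\le\exp(-1/(1920\,\Gamma))$. Let $\mu\to\lambda_1$ and $L\to\lambda_n$. □

### 4.3. The sharp rate

The numbers $r_2,r_3,r_4$ in (1.3) solve $K_j(r)=\kappa$ for the increasing functions

$$K_2(r)=\frac{1+r}{(1-r)(1-2r)},\qquad K_3(r)=\frac{(1+r)^2}{1-r},\qquad K_4(r)=\frac{(\sqrt{1+r^2}+\sqrt2\,r)^2}{1-r^2}.$$

Here $K_2$ is defined on $[0,1/2)$ and the other two on $[0,1)$. Clearly $K_2\ge K_3$, and $K_3\ge K_4$ reduces to $(1-r^2)^2\ge0$. Hence $r_2\le r_3\le r_4$.

Fix a positive definite matrix $A$. A *model orbit* is an infinite sequence with $x_{k+1}=x_k+\alpha_kd_k$, $\alpha_k>0$, and

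$$g_k=Ax_k\ne0,\qquad g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Td_k=0,$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\rho_k^2b_k,\qquad b_k=1-\frac{\cos\theta_k}{\max\{1,\rho_k\}}.\tag{4.3}$$

This is the wylcd recurrence on $\frac12x^TAx$ with $t_k=1$ and $\tau_k=0$, except that $d_0$ need not equal $-g_0$. The bounds (4.1) and (4.2) hold for model orbits with the same proofs. For a model orbit we put $E_k=g_k^TA^{-1}g_k$ and $R=\limsup E_k^{1/(2k)}$. Since $g_{k+1}^Ts_k=0$,

$$c_k=s_k^TAs_k=E_k-E_{k+1},\qquad g_k^TA^{-1}g_{k+1}=E_{k+1}.\tag{4.4}$$

**Lemma 2.** *Let $0<r<1$. For each $N\ge1$, let a sequence with $R>r$ be given. Suppose that it is either a model orbit, or a run satisfying Assumption 2 with Hessian $A$ and $\limsup_k|\tau_k|\le1/N$. Then there is a model orbit with $R\ge r$ that is a termwise limit of rescaled tails of these sequences, with starting indices tending to infinity.*

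**Proof.** Consider the $N$th sequence. Infinitely many $k$ satisfy

$$F_{k+j}\ge r^{2j}F_k\qquad(0\le j\le N).\tag{4.5}$$

Otherwise every large $k$ would have some $j\in\{1,\dots,N\}$ with $F_{k+j}<r^{2j}F_k$. Chaining these inequalities and using the monotonicity of $F_k$ would give $F_k=O(r^{2k})$, contrary to $R>r$.

Choose $k_N\ge N$ satisfying (4.5). Take it so large that, for $k\ge k_N-1$, we have $|\tau_k|\le2/N$ and $x_k$ lies in a ball about $x^*$ on which $\|\nabla^2f-A\|\le\lambda_1/(2N)$. Divide $x_{k_N+j}-x^*$, $g_{k_N+j}$ and $d_{k_N+j}$ by $\|g_{k_N}\|$.

Fix $j$ and let $N\to\infty$. By (4.5) and the monotonicity of $F_k$, the rescaled points and gradients are bounded and bounded away from zero. By (2.3) and (3.1), $t_{k_N+j}\to1$. By (4.2), the rescaled directions are bounded, and $\alpha_{k_N+j}$ stays in a compact subset of $(0,\infty)$. A diagonal subsequence therefore converges for every $j$.

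The quantities in (2.3) are unchanged by the rescaling, and the term $\tau_k\alpha_kt_k\rho_k^{-2}$ tends to zero. Hence the limit is a model orbit. By (4.5), it satisfies $E_j\ge r^{2j}E_0$ for all $j$. □

We measure the loss of conjugacy along a model orbit by

$$V_k=P_k\,\frac{|g_{k+1}^Tg_k|}{c_k},\qquad\text{where}\quad P_k=M_k+T_k,\quad T_k=\sqrt{M_k^2-1}.$$

**Lemma 3.** *Along a model orbit, $V_k$ is nonincreasing. More precisely, $V_{k+1}=0$ if $\rho_k\ge1$. If $\rho_k<1$, then*

$$V_{k+1}=V_k\left[1-\frac{(P_{k+1}-P_k)^2}{1+P_k^2}-\frac{P_{k+1}}{P_k}\,\eta_k\right],\qquad \eta_k:=\cos\theta_k+\frac{T_k}{M_k}\ge0.\tag{4.6}$$

**Proof.** Write $(x)_+=\max\{x,0\}$. From (4.3),

$$d_{k+1}^Ty_k=g_{k+1}^Tg_k+(b_k-1)\|g_{k+1}\|^2=(1-\rho_k)_+\,g_{k+1}^Tg_k.\tag{4.7}$$

Since $g_{k+1}=\beta_kd_k-d_{k+1}$ and $y_j=\alpha_jAd_j$,

$$g_{k+2}^Tg_{k+1}=\beta_kg_{k+2}^Td_k=\beta_k\alpha_{k+1}d_{k+1}^TAd_k=\beta_k\frac{\alpha_{k+1}}{\alpha_k}\,d_{k+1}^Ty_k.$$

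Using $c_j=\alpha_j\|g_j\|^2$, we obtain

$$V_{k+1}=\frac{P_{k+1}}{P_k}\,b_k(1-\rho_k)_+\,V_k.\tag{4.8}$$

This settles the case $\rho_k\ge1$.

The projection of $v_k$ onto $u_k^\perp$ is $v_k+u_k/M_k$, and its norm is $T_k/M_k$. As $v_{k+1}\perp u_k$,

$$\cos\theta_k=v_{k+1}^T\left(v_k+\frac{u_k}{M_k}\right)\ge-\frac{T_k}{M_k}.\tag{4.9}$$

Thus $\eta_k\ge0$. Also $T_{k+1}=\beta_k\|d_k\|/\|g_{k+1}\|=\rho_kb_kM_k$, by Pythagoras' theorem. For $\rho_k<1$ we have $b_k=1-\cos\theta_k$, and so

$$b_k(1-\rho_k)=\frac{P_k-T_{k+1}}{M_k}-\eta_k.$$

The identities $2M_kP_k=P_k^2+1$ and $2T_{k+1}P_{k+1}=P_{k+1}^2-1$ give

$$\frac{P_{k+1}(P_k-T_{k+1})}{P_kM_k}=1-\frac{(P_{k+1}-P_k)^2}{1+P_k^2}.$$

Substitution into (4.8) proves (4.6). □

**Lemma 4.** *If $V_k$ is a positive constant along a model orbit, then $R\le r_2(\kappa)$.*

**Proof.** By Lemma 3, $\rho_k<1$, $\eta_k=0$ and $P_k$ is constant. So $M_k=M$ and $T_k=T$ are constant, and $\cos\theta_k=-S$ with $S=T/M<1$. We have $S>0$ because $V_k>0$. From $T=\rho_k(1+S)M$ we get

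$$\rho_k=\rho:=\frac S{1+S}<\frac12,\qquad R=\rho.$$

Equality in (4.9) means that $u_k=-M(v_k+Sv_{k+1})$. Insert this into the recurrence $Mu_{k+1}=-v_{k+1}+Tu_k$. The terms in $v_{k+1}$ cancel because $M^2=1+T^2$, and we find $v_{k+2}=v_k$. Thus $g_2=\rho^2g_0$. The recurrence also gives $u_0^Tu_1=S$. Moreover,

$$s_0^TAs_1=s_0^T(g_2-g_1)=-\rho^2c_0,\qquad s_0^TAs_1=s_1^T(g_1-g_0)=-c_1.$$

By (4.4), the cosine of the angle between $u_0$ and $u_1$ in the $A$-inner product is therefore $-\rho$.

Let $p=(u_0^TAu_0)^{1/2}$ and $q=(u_1^TAu_1)^{1/2}$. The compression of $A$ to the span of $u_0,u_1$ is represented by

$$X=\begin{pmatrix}1&S\\S&1\end{pmatrix}^{-1}\begin{pmatrix}p^2&-\rho pq\\-\rho pq&q^2\end{pmatrix}.$$

Its eigenvalues lie in $[\lambda_1,\lambda_n]$, so

$$\frac{\kappa+1}{2\sqrt\kappa}\ge\frac{\operatorname{tr}X}{2\sqrt{\det X}}=\frac{p^2+q^2+2S\rho pq}{2pq\sqrt{(1-S^2)(1-\rho^2)}}\ge\frac{1+S\rho}{\sqrt{(1-S^2)(1-\rho^2)}}.$$

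The last expression equals $(K+1)/(2\sqrt K)$ for

$$K=\frac{(1+S)(1+\rho)}{(1-S)(1-\rho)}=K_2(\rho).$$

Hence $\kappa\ge K_2(\rho)$. □

We turn to the regime $V_k\equiv0$. Two-step estimates related to the next one are known for conjugate gradient eigensolvers; see Ovtchinnikov [15].

**Lemma 5.** *If $V_k\equiv0$ along a model orbit, then $n\ge3$ and $E_{k+2}\le r_4(\kappa)^4E_k$ for all $k$.*

**Proof.** Here $g_{k+1}\perp g_k$ and $b_k=1$, and $d_{k+1}^TAd_k=0$ by (4.7). The nonzero vector $g_2$ is orthogonal to the independent vectors $d_0$ and $d_1$, so $n\ge3$.

The recurrence for the directions can be written as

$$\frac{s_{k+1}}{c_{k+1}}-\frac{s_k}{c_k}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}.$$

Take squared $A$-norms and apply the Kantorovich inequality $(g^TAg)(g^TA^{-1}g)\le\chi\|g\|^4$, where $\chi=(\kappa+1)^2/(4\kappa)$. This gives

$$\frac1{c_k}+\frac1{c_{k+1}}\le\frac{\chi}{E_{k+1}}.$$

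With $e_k=E_{k+1}/E_k\in(0,1)$, the inequality reads $(1-e_k)^{-1}+(1-e_{k+1})^{-1}\le\chi+1$. By convexity,

$$\sqrt{e_ke_{k+1}}\le\frac{e_k+e_{k+1}}2\le\frac{\chi-1}{\chi+1}=r_4^2.\qquad\square$$

For $n=3$ we need a conserved quantity. The reflection identity below is in the spirit of the isospectral maps of Moser and Veselov [14]. Viewing a locally orthogonal recurrence as an exact one for a larger matrix is an idea of Greenbaum [10], and the final decay estimate is the argument of Demko, Moss and Smith [7].

**Lemma 6.** *Let $V_k\equiv0$ along a model orbit, and put*

$$\ell_k=\frac{\|g_k\|\|g_{k+1}\|}{c_k},\qquad B_k=A+2\ell_k\,(v_kv_{k+1}^T+v_{k+1}v_k^T).$$

*The matrices $B_k$ are positive definite and orthogonally similar to one another. They have the same trace and determinant as $A$. If $[\underline\lambda,\overline\lambda]$ is the smallest interval containing the spectra of $A$ and $B_0$, then*

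$$R\le\frac{\nu-1}{\nu+1},\qquad\text{where }\nu=\big(\overline\lambda/\underline\lambda\big)^{1/2}.$$

**Proof.** Apply $A$ to $g_k=\beta_{k-1}d_{k-1}-d_k$. For $k\ge1$ this gives

$$Av_k=m_kv_k-\ell_{k-1}v_{k-1}-\ell_kv_{k+1},\qquad m_k=\|g_k\|^2\left(\frac1{c_{k-1}}+\frac1{c_k}\right).\tag{4.10}$$

Let $U=I-2v_kv_k^T$. Since $v_k\perp v_{k\pm1}$, (4.10) yields

$$UAU=A+(B_{k-1}-A)+(B_k-A),\qquad U(B_{k-1}-A)U=-(B_{k-1}-A).$$

Thus $UB_{k-1}U=B_k$. The orthogonality of $v_k$ and $v_{k+1}$ also gives $\operatorname{tr}B_k=\operatorname{tr}A$.

For independent vectors $p,q$, the nonzero eigenvalues of $pq^T+qp^T$ are $p^Tq\pm\|p\|\|q\|$. By (4.4), the eigenvalues of $A^{-1/2}B_kA^{-1/2}$ other than $1$ are therefore

$$1+\frac{2\big(E_{k+1}\pm\sqrt{E_kE_{k+1}}\big)}{c_k}=\frac{\big(\sqrt{E_k}\pm\sqrt{E_{k+1}}\big)^2}{E_k-E_{k+1}}.$$

They are positive and their product is $1$. Hence $B_k\succ0$ and $\det B_k=\det A$.

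Let $J$ be the infinite symmetric tridiagonal matrix with $J_{kk}=m_k$ and $J_{k,k+1}=-\ell_k$ for $k\ge1$. We show that

$$\underline\lambda I\preceq J\preceq\overline\lambda I.\tag{4.11}$$

Take either $\epsilon=1$ and $z<\underline\lambda$, or $\epsilon=-1$ and $z>\overline\lambda$. Then $C=\epsilon(A-zI)$ and all the matrices $\epsilon(B_k-zI)$ are positive definite. Put

$$\phi_k=(v_k^TC^{-1}v_k)^{1/2},\qquad h_k=v_k^TC^{-1}v_{k+1}.$$

The eigenvalue formula above, applied to $C^{-1/2}\epsilon(B_k-zI)C^{-1/2}$, gives

$$\tfrac12+\epsilon\ell_kh_k>\ell_k\phi_k\phi_{k+1}.$$

Subtract $zv_k$ from (4.10) and multiply on the left by $\epsilon v_k^TC^{-1}$. We obtain

$$\epsilon(m_k-z)\phi_k^2=1+\epsilon\ell_{k-1}h_{k-1}+\epsilon\ell_kh_k>\ell_{k-1}\phi_{k-1}\phi_k+\ell_k\phi_k\phi_{k+1}.$$

Hence every finitely supported sequence $(\xi_k)_{k\ge1}$ satisfies

$$2\sum_k\ell_k|\xi_k\xi_{k+1}|\le\sum_k\ell_k\left(\frac{\phi_{k+1}}{\phi_k}\xi_k^2+\frac{\phi_k}{\phi_{k+1}}\xi_{k+1}^2\right)\le\sum_k\epsilon(m_k-z)\xi_k^2.$$

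So $\epsilon(J-zI)\succeq0$, and (4.11) follows. In particular, $J$ is a bounded invertible operator on square-summable sequences.

Now put $\psi_k=E_k/\|g_k\|$. This is comparable to $\sqrt{E_k}$, so it is square-summable by Lemma 5. For $k\ge1$,

$$m_k\psi_k-\ell_{k-1}\psi_{k-1}-\ell_k\psi_{k+1}=\|g_k\|\left(\frac{E_k-E_{k+1}}{c_k}-\frac{E_{k-1}-E_k}{c_{k-1}}\right)=0.$$

Therefore $\psi_k=\ell_0\psi_0\,(J^{-1})_{k1}$. For $k\ge2$, the Chebyshev polynomials provide a polynomial $\pi$ of degree at most $k-2$ with

$$|1-x\pi(x)|\le2\left(\frac{\nu-1}{\nu+1}\right)^{k-1}\quad\text{on }[\underline\lambda,\overline\lambda].$$

Since $J$ is tridiagonal, $\pi(J)_{k1}=0$. Hence

$$\psi_k\le\ell_0\psi_0\,\|J^{-1}-\pi(J)\|\le\frac{2\ell_0\psi_0}{\underline\lambda}\left(\frac{\nu-1}{\nu+1}\right)^{k-1}.\qquad\square$$

**Lemma 7.** *If $n=3$ and $V_k\equiv0$ along a model orbit, then $R\le r_3(\kappa)$.*

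**Proof.** We have $K_3\big(\frac{\nu-1}{\nu+1}\big)=\frac{2\nu^2}{\nu+1}$. By Lemma 6, it suffices to prove

$$\kappa\ge\frac{2\nu^2}{\nu+1}.\tag{4.12}$$

This is clear if the spectrum of $B_0$ lies in $[\lambda_1,\lambda_3]$, since then $\nu^2=\kappa$. Suppose that it does not.

The traces and determinants agree, so $\det(zI-B_0)=\det(zI-A)+cz$ for some constant $c$. If $c\ge0$, then $B_0$ has no eigenvalue above $\lambda_3$. If $c\le0$, it has none in $(0,\lambda_1)$. Thus its spectrum leaves $[\lambda_1,\lambda_3]$ on one side only.

Scale both matrices so that the endpoint of $[\lambda_1,\lambda_3]$ on the other side is $1$. Write the eigenvalues of $A$ as $1,y^2,x^2$ and the extreme outlying eigenvalue of $B_0$ as $m^2$, where

$$0<m<x\le y\le1\qquad\text{or}\qquad1\le y\le x<m.$$

The other two eigenvalues of $B_0$ are positive, with sum $1+x^2+y^2-m^2$ and product $x^2y^2/m^2$. By the arithmetic–geometric mean inequality,

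$$\Phi(y):=y^2-\frac{2xy}m+1+x^2-m^2\ge0.$$

In both cases $\Phi(1)=(m-x)(2/m-m-x)<0$. Since $\Phi$ is convex and $y$ lies between $1$ and $x$, we must have $\Phi(x)\ge0$, that is,

$$\frac{2x^2(m-1)}m\ge m^2-1.$$

If $m<1$, then $\nu=1/m$ and $\kappa=x^{-2}\ge2/(m(m+1))$, which is (4.12). If $m>1$, then $\nu=m$ and $\kappa=x^2\ge\nu(\nu+1)/2\ge2\nu^2/(\nu+1)$. □

**Theorem 4.3.** *Let $n\ge2$, let $A$ be positive definite with condition number $\kappa$, and let $r>r_n(\kappa)$. There is $\sigma_0=\sigma_0(A,r)>0$ such that every run satisfying Assumption 2 with Hessian $A$ and $\limsup_k|\tau_k|\le\sigma_0$ has $R\le r$. In particular, under Assumption 2, asymptotically exact line searches give*

$$R\le r_n(\kappa).$$

**Proof.** We may assume $r<1$. If no such $\sigma_0$ exists, Lemma 2 gives a model orbit with $R\ge r$. By Lemma 3, $V_k$ converges along this orbit to some $V_\infty\ge0$.

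Choose $r'\in(r_n,r)$ and apply Lemma 2 again with $r'$, taking this orbit for every $N$. The quantity $V_k$ is a continuous function of $(g_k,g_{k+1},d_k,\alpha_k)$ and is unchanged by the rescaling. We obtain a model orbit with $R\ge r'>r_n$ and $V_k\equiv V_\infty$.

If $V_\infty>0$, Lemma 4 gives $R\le r_2\le r_n$. If $V_\infty=0$, Lemma 5 gives $n\ge3$ and $R\le r_4$, and Lemma 7 gives $R\le r_3$ when $n=3$. Each case is a contradiction. □

## 5. Extremal examples

In place of numerical tests, we give explicit runs that attain the bounds of Theorem 4.3.

**Theorem 5.1.** *Let $n\ge2$ and $\kappa>1$. There are a coercive $C^\infty$ function with Lipschitz gradient and a run on it with the following properties.*

1. *Assumption 2 holds, with condition number $\kappa$.*
2. *Each $x_{k+1}$ is the unique global minimizer of $f$ on its search line, and (2.2) holds for all $\delta<1/2$ and $\sigma>0$.*
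3. *For every $k\ge1$, $\|x_{k+1}-x^*\|=r_n(\kappa)\,\|x_k-x^*\|$.*

**Proof.** Put $r=r_n(\kappa)$. We first construct a model orbit with $\alpha_k=1$ and $g_k=r^kQ^kw$, where $w$ is a unit vector and $Q$ is an orthogonal matrix commuting with $A$. Self-similar orbits of this kind go back to [4, 17].

*The case $n=2$.* Put $S=r/(1-r)\in(0,1)$ and

$$Q=\operatorname{diag}(1,-1),\qquad w=\left(\sqrt{\tfrac{1-S}2},\sqrt{\tfrac{1+S}2}\right),$$

$$d_k=-(I-SQ)^{-1}g_k,\qquad A=(I-rQ)(I-SQ).$$

Direct calculation gives

$$Ad_k=y_k,\qquad g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Td_k=0,\qquad d_{k+1}=-g_{k+1}+rS\,d_k.$$

Since $\rho_k=r$, $\cos\theta_k=-S$ and $rS=r^2(1+S)$, this is a model orbit. The condition number of $A$ is $K_2(r)=\kappa$.

*The case $n\ge3$.* Put

$$d_k=-(I-rQ^T)^{-1}g_k,\qquad A=(I-rQ)(I-rQ^T)=(1+r^2)I-r(Q+Q^T).$$

Then $Ad_k=y_k$ and $d_{k+1}=-g_{k+1}+r^2d_k$. We obtain a model orbit provided that

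$$w^TAw=1+r^2,\qquad(1-r^2)\,w^TA^{-1}w=1.\tag{5.1}$$

Indeed, the first condition gives $g_{k+1}\perp g_k$, so $b_k=1$. The second, together with the identity

$$(I-rQ)^{-1}+(I-rQ^T)^{-1}=I+(1-r^2)A^{-1},$$

gives $g_k^Td_k=-\|g_k\|^2$ for all $k$, and hence $g_{k+1}^Td_k=0$.

Suppose that $A$ has exactly two distinct eigenvalues, $\lambda<1+r^2<\Lambda$. Then $w$ can be chosen to satisfy the first condition in (5.1). Since $\lambda\Lambda A^{-1}=(\lambda+\Lambda)I-A$, the second becomes

$$(1-r^2)(\lambda+\Lambda-1-r^2)=\lambda\Lambda.\tag{5.2}$$

Let $Q_\omega$ denote the plane rotation through the angle $\omega$.

- For $n=3$, take $Q=\operatorname{diag}(Q_\omega,-1)$ with $\cos\omega=(1+r)/2$. Then $\lambda=1-r$ and $\Lambda=(1+r)^2$. Equation (5.2) holds, and $\Lambda/\lambda=K_3(r)=\kappa$.
- For $n=4$, take $Q=\operatorname{diag}(Q_\omega,-Q_\omega)$ with $\cos\omega=\sqrt{(1+r^2)/2}$. The eigenvalues are $1+r^2\pm r\sqrt{2(1+r^2)}$. Equation (5.2) holds, and $\Lambda/\lambda=K_4(r)=\kappa$.
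- For $n>4$, append the block $\lambda I$ to the four-dimensional matrix $A$, and append zero coordinates to all vectors.

In every case $x_k=A^{-1}g_k$ satisfies $\|x_{k+1}\|=r\|x_k\|$.

*The first step.* It remains to enter the orbit by a steepest descent step. Let $q(x)=\frac12x^TAx$ and $p=d_1+g_1$. The vector $p$ is nonzero and orthogonal to $g_1$. Keep the terms with $k\ge1$, and redefine

$$x_0=x_1-\xi p,\qquad g_0=-\frac{\|g_1\|^2}{\|p\|^2}\,p,\qquad d_0=-g_0,\qquad\text{where }\xi=\frac{\|g_1\|^2}{p^TAp}.$$

Then $\tau_0=0$, $\cos\theta_0=0$ and $b_0=1$. Thus $\beta_0d_0=p$, and the algorithm produces the required $d_1$. Also

$$q(x_0)-q(x_1)=\tfrac12\xi^2p^TAp=\tfrac12c_0>0.$$

Let $\zeta\ge0$ be a smooth cutoff function equal to $1$ near $x_0$, and set

$$f(x)=q(x)+\zeta(x)\big(1+(g_0-Ax_0)^T(x-x_0)\big).$$

Choose the compact support of $\zeta$ so small that the last factor is positive on it and that it misses the set $\{q\le q(x_1)\}$. Then $\nabla f(x_0)=g_0$, $f\ge q$ everywhere, and $f=q$ near $x^*=0$ and near every $x_k$ with $k\ge1$.

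Each $x_{k+1}$ is the unique minimizer of $q$ on its search line, hence also that of $f$. Each step has $\tau_k=0$ and decreases $f$ by at least $c_k/2$, so (2.2) holds. □

In these runs the ratio $\|x_{k+1}-x^*\|/\|x_k-x^*\|^2$, which is the quantity monitored in [11], tends to infinity. The runs are admissible for every $\sigma$, and multiplying $f$ by a positive constant does not change their iterates, so we may arrange $\lambda_1=1$. Together with Theorem 4.2, this shows that for $n\ge3$, $\lambda_1\ge1$ and any fixed $\sigma\le1/4$, the worst-case value of $1-R$ is of exact order $1/\kappa$.

## 6. Conclusion

The wylcd algorithm is globally convergent on $C^1$ functions with a bounded level set whenever $\sigma\le1/4$, and this is the full range in which descent is guaranteed. When the iterates converge to a nondegenerate minimizer near which $f$ is $C^2$, they do so R-linearly. With asymptotically exact line searches, the worst-case factor is exactly $r_n(\kappa)$. For $\kappa>1$ this is better than the steepest descent factor, and in two variables it stays below $1/2$ for all $\kappa$. It also rules out any general superlinear convergence theorem for $n\ge2$.

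For a fixed $\sigma>0$ we have upper and lower bounds on the worst-case factor, but we have not determined its exact value.
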